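# The Approximability of Core Membership in Inventory Centralization Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhang proved that testing membership in the core of an inventory centralization game is NP-hard. We determine how well the test can be approximated when the demand scenarios are listed explicitly and all locations have the same unit ordering cost $c>0$, penalty cost $p>c$ and holding cost $h\ge0$. An allocation is measured by the largest ratio of a coalition's charge to its stand-alone cost. Checking single retailers estimates this ratio within a factor $p/c$. For games with many warehouses and general transportation costs, we show that every smaller constant factor is NP-hard to achieve, for all fixed $c,p,h$. For the newsvendor game, we give a deterministic polynomial-time algorithm with factor $(1+h/c)(\ln\lceil\log_2 k\rceil+5)$, where $k=(p+h)/(c+h)$. We also prove a lower bound that matches it to leading order. Thus, unless P = NP, the best newsvendor factor is $(1+o(1))(1+h/c)\ln\ln k$ as $p\to\infty$ with $c$ and $h$ fixed.

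**Key Words:** Inventory Centralization, Core, Hardness of Approximation.

## 1 Introduction

Consider a group of retailers who pool their inventory of one product and must divide the expected cost. A division is in the core if no coalition is charged more than it would spend alone. Chen and Zhang [7] showed how to obtain a core allocation from the dual of a stochastic linear program. They also showed that the core may contain other allocations, and that recognizing its members is NP-hard.

The recognition problem arises whenever the retailers consider a rule that does not come from the dual, such as charging in proportion to mean demand. A small violation of a core constraint may be tolerable, so one would like at least to tell a stable allocation from a badly unstable one. In this paper we determine how unstable an allocation must be before this can be done efficiently.

### 1.1 Closely related research

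Non-emptiness of the core was established for the newsvendor game by Müller et al. [15], for games with transshipment by Slikker et al. [21], and for games with warehouses by Özen et al. [16]. Chen and Zhang [7] unified these results and treated the newsvendor game with concave ordering cost. Chen [6] added price-dependent demand.

The hardness proof in [7] is a reduction from Subset Sum with $c=0$. It produces coalitions of cost zero, and so excludes every finite factor when the goods are free. It gives no constant gap for fixed positive costs. We know of no earlier constant-factor hardness result in that case, and of no algorithm that improves on $p/c$ for general scenario distributions.

For other games, Fang et al. [10] proved that membership testing is hard in flow games and linear production games. Finding a most cost-efficient coalition in a general linear programming game is hard to approximate within a constant factor [22]. Schulz and Uhan [20] used approximate separation to compute approximate least core allocations for supermodular costs. These results do not determine the approximability of inventory games with given cost parameters.

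### 1.2 Our results and approach

Let $\rho(l)$ be the largest ratio of charge to stand-alone cost under an allocation $l$, and put
$$\eta=1+\frac hc,\qquad k=\frac{p+h}{c+h}.$$
Thus $1-1/k$ is the newsvendor's critical fractile. For explicitly listed scenarios and common unit costs, we prove the following.

- With many warehouses, for all fixed costs and every fixed $1<\gamma<p/c$, it is NP-hard to distinguish a core allocation from one with $\rho(l)\ge\gamma$. This holds with $\lceil 2p/c\rceil$ scenarios and transportation costs in $\{0,p\}$. In the worst case, checking single retailers is therefore an optimal efficient test, unless P = NP.
- In the newsvendor game, a coalition whose ratio is within a factor $\eta(\ln\lceil\log_2k\rceil+5)$ of $\rho(l)$ can be found in polynomial time. This extends to piecewise linear concave ordering costs, with $c$ the smallest slope.
- For fixed $c,h$ and sufficiently large $p$, the factor $\eta(\ln\ln k-5\ln\ln\ln k)$ is NP-hard to achieve in the newsvendor game with linear ordering cost.

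Several of our tools are standard. The algorithm guesses a scale and truncates large entries, as in [4, 13]. It then combines level-set rounding [5] with derandomized independent rounding [17]. The reductions start from Label Cover and use concatenation with an expander [14] and long-code decoding [12]. Layered instances appear in [9], and constructions with many scales appear in [8].

The particular difficulty here is that a ratio does not control the size of a coalition. A reduction must exclude very small coalitions, which encode little of the formula, and very large ones, which select many labels at once. With many warehouses, both can be excluded. With one warehouse, enlarging a fractional coalition by a factor of order $\log k$ makes it safe to round. The algorithm loses only the logarithm of this factor.

Section 2 contains the model and the tools. Section 3 treats games with many warehouses, and Section 4 treats the newsvendor game. Section 5 concludes. Two technical proofs are in the Appendix.

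## 2 Preliminaries

### 2.1 Cooperative Games

Let $(N,C)$ be a cost game with $C(S)>0$ for nonempty $S$, and write $l(S)=\sum_{j\in S}l_j$. An *allocation* is a vector $l$ with $l(N)=C(N)$. Define
$$\rho(l)=\max_{\emptyset\ne S\subseteq N}\frac{l(S)}{C(S)}.$$
Then $\rho(l)\geq1$, with equality exactly when $l$ is in the core. For $\gamma>1$ we study a gap version of the problem TMOC of [7].

**Problem TMOC($\gamma$)**

*Instance:* A game and an allocation $l$ with either $\rho(l)=1$ or $\rho(l)\ge\gamma$.

*Question:* Is $\rho(l)\ge\gamma$?

An algorithm has *factor* $\gamma'$ if it always returns a coalition with ratio at least $\rho(l)/\gamma'$. Such an algorithm solves TMOC($\gamma$) for every $\gamma>\gamma'$.

### 2.2 The Inventory Model

We use the model of [7] with common unit costs $0<c<p$ and $h\ge0$, and with every warehouse available to every coalition. The input lists a finite set $\Omega$ of scenarios, their positive probabilities, the demands $d_j(\omega)\ge0$, and the unit transportation costs $s_{wj}\ge0$. All data are rational. Retailers whose demand is identically zero are omitted. Let $D_S=\sum_{j\in S}d_j$.

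A coalition $S$ orders $y_w\ge0$ at each warehouse $w$. After observing $\omega$, it ships $x_{wj}(\omega)\ge0$, where $\sum_{j\in S}x_{wj}=y_w$. With $X_j=\sum_wx_{wj}$, its cost is
$$C(S)=\min\ c\sum_wy_w+\mathbb E\sum_{j\in S}\Big[\sum_ws_{wj}x_{wj}+h(X_j-d_j)^++p(d_j-X_j)^+\Big].$$
Ordering nothing is feasible, and $cX_j+p(d_j-X_j)^+\ge cd_j$. Hence
$$c\,\mathbb ED_S\le C(S)\le p\,\mathbb ED_S.\tag{1}$$
The *newsvendor game* has one warehouse and no transportation cost.

**Lemma 1.** *Returning the best single retailer has factor $p/c$.*

*Proof.* If $S$ attains $\rho(l)$, then (1) gives
$$\rho(l)\le\frac{l(S)}{c\,\mathbb ED_S}\le\max_j\frac{l_j}{c\,\mathbb Ed_j}\le\frac pc\max_j\frac{l_j}{C(\{j\})}.\qquad\square$$

Both reductions will produce a gap in the cost per unit of expected demand. The next lemma turns such a gap into an instance of TMOC($\gamma$).

**Lemma 2.** *Suppose every retailer has a warehouse from which shipping is free, and let $\theta\ge c$ be rational. In polynomial time one can add a retailer, with free shipping from all warehouses, and construct an allocation $l$ of the enlarged game such that:*

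1. *if $C(S)\ge\theta\,\mathbb ED_S$ for all $S\subseteq N$, then $l$ is in the core;*
2. *$\rho(l)\ge\theta\,\mathbb ED_S/C(S)$ for every nonempty $S\subseteq N$.*

*Proof.* Let $\Gamma=1+(\theta/c)\sum_j\max_\omega d_j(\omega)$. Give the new retailer $0$ the demand $\Gamma-D_N$. The grand coalition can stock $\max_\omega d_j(\omega)$ units for each $j\in N$ at a warehouse that ships to $j$ for free, and raise the total stock to $\Gamma$. After $N$ is served, the remainder equals the demand of retailer $0$. By (1), $C(N\cup\{0\})=c\Gamma$.

Set $l_j=\theta\,\mathbb Ed_j$ for $j\in N$ and $l_0=c\Gamma-\theta\,\mathbb ED_N$. If $0\in S$, then
$$l(S)=c\Gamma-\theta\,\mathbb ED_{N\setminus S}\le c\,\mathbb ED_S\le C(S).$$
Coalitions inside $N$ keep their costs, so both claims follow. $\square$

### 2.3 Label Cover

A *constraint system* is a biregular bipartite multigraph $(U,V,E)$ with a finite label set at each vertex and a nonempty set $R_e$ of accepted label pairs on each edge. Its *value* is the largest fraction of edges satisfied by one labeling. It is a *Label Cover instance* if the two sides have label sets $A$ and $B$, and each $R_e$ is the graph of a map $g_e:A\to B$.

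We use the following standard consequence of the PCP theorem [2, 3], the regular form of 3SAT in [11], and parallel repetition [18].

**Theorem 1.** *There is an absolute constant $\kappa$ such that, for every fixed $0<\sigma\le1/2$, 3SAT reduces in polynomial time to Label Cover instances whose degrees and label set sizes are at most $\sigma^{-\kappa}$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\sigma$.*

Section 3 needs a version that remains informative when only a few vertices are labeled. Given a list $\mathcal L(v)$ of labels at each vertex, possibly empty, call an edge $e=(u,v)$ *covered* if $R_e$ meets $\mathcal L(u)\times\mathcal L(v)$. The next lemma is proved in the Appendix.

**Lemma 3.** *For every fixed $0<\delta<1$ there are a constant $K(\delta)$ and a polynomial-time reduction from 3SAT to constraint systems whose degrees and label set sizes are at most $K(\delta)$. Satisfiable formulas give value $1$. For unsatisfiable formulas, all lists satisfy*
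$$\#\{\text{covered edges}\}\le\delta\sum_{e=(u,v)\in E}\big(|\mathcal L(u)|+|\mathcal L(v)|\big).\tag{2}$$

## 3 Inventory Games with Many Warehouses

We show that it is hard to tell the two ends of (1) apart. Either some coalition pools its risk perfectly, or no coalition does appreciably better than ordering nothing.

**Theorem 2.** *Fix $0<c<p$, $h\ge0$ and $0<\varepsilon<1$. For games with $\lceil2p/c\rceil$ equally likely scenarios and $s_{wj}\in\{0,p\}$, it is NP-hard to distinguish the following cases:*

- *some nonempty coalition has $C(S)=c\,\mathbb ED_S$;*
- *every coalition has $C(S)\ge(1-\varepsilon)p\,\mathbb ED_S$.*

*Moreover, TMOC($\gamma$) is NP-hard on this class for every fixed $1<\gamma<p/c$.*

### 3.1 The construction

Let $L=\lceil2p/c\rceil$ and $\tau=\varepsilon/L^2$. Set $K_0=1$ and, for $a=1,\dots,L-1$,
$$\delta_a=\tau K_{a-1}^{-2L},\qquad K_a=\max\{K_{a-1},K(\delta_a)\}.$$
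We call $1,\dots,L$ the *levels*. There is one scenario for each level.

Fix a formula. For each pair of levels $a<b$, let $G_{ab}$ be a copy of the system given by Lemma 3 with parameter $\delta_a$. Its left side belongs to level $a$, and its right side to level $b$. A *tuple* $\mathbf e$ consists of one edge from each of these $\binom L2$ systems.

Level $a$ takes part in $L-1$ systems. The *$a$-question* of $\mathbf e$ is obtained by replacing the edge from each of those systems by its endpoint that belongs to $a$. The edges from all other systems are kept. By biregularity, every $a$-question comes from the same number $\Delta_a$ of tuples, and $\Delta_a$ is a product of $L-1$ degrees.

The game is defined as follows.

- A *warehouse* is a tuple together with an accepted label pair for each of its edges.
- A *retailer of level $a$* is an $a$-question together with a label for each of its $L-1$ distinguished endpoints. Its demand is $\Delta_a$ in scenario $a$ and zero otherwise.
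- A warehouse *matches* one retailer of each level, namely the one whose question and labels agree with its own. Shipping to a matched retailer is free. All other shipping costs $p$ per unit.

We discard retailers that match no warehouse. Since $L$ and the $K_a$ are constants, the construction takes polynomial time.

### 3.2 Hardness of the membership test

Suppose the formula is unsatisfiable. Fix a coalition $S$ and any feasible policy for it. Let $Y=\sum_wy_w$, and let $D^a$ be the total demand of $S$ in scenario $a$.

Let $f_a(w)\le y_w$ be the amount that $w$ ships in scenario $a$ to its matched retailer of level $a$. If a retailer receives more than its demand in this way, reduce the corresponding numbers $f_a(w)$ until they sum to its demand. Each remaining unit of demand costs at least $p$, in transportation or in penalty. The cost of the policy is therefore at least
$$cY+\frac pL\sum_a\Big(D^a-\sum_wf_a(w)\Big).\tag{3}$$
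The next lemma says that very little stock is useful in three different scenarios.

**Lemma 4.** *If the formula is unsatisfiable, then for all levels $i<a<b$,*
$$\sum_w\min\{f_i(w),f_a(w),f_b(w)\}\le\tau(D^a+D^b).$$

*Proof.* All systems involving level $i$ have degrees and label set sizes at most $K_i\le K_{a-1}$. The warehouses with a given tuple $\mathbf e$ thus match at most $K_{a-1}^{L-1}$ retailers of level $i$, each with demand at most $K_{a-1}^{L-1}$. Hence
$$\sum_{w\text{ with tuple }\mathbf e}f_i(w)\le K_{a-1}^{2L}.\tag{4}$$

Call $\mathbf e$ *live* if some warehouse with tuple $\mathbf e$ has $f_a(w)>0$ and $f_b(w)>0$. Let $n_a(\mathbf e)$ count the members of $S$ of level $a$ whose question is the $a$-question of $\mathbf e$, and define $n_b(\mathbf e)$ likewise. By the choice of demands, $\sum_{\mathbf e}n_a(\mathbf e)=D^a$ and $\sum_{\mathbf e}n_b(\mathbf e)=D^b$.

Fix all coordinates of $\mathbf e$ except its edge $(u,v)$ in $G_{ab}$. The $a$-question now depends only on $u$. Let $\mathcal L(u)$ consist of the labels given to $u$ by the members of $S$ with this question. Define $\mathcal L(v)$ in the same way from level $b$. Then $|\mathcal L(u)|\le n_a(\mathbf e)$ and $|\mathcal L(v)|\le n_b(\mathbf e)$. If $\mathbf e$ is live, its edge in $G_{ab}$ is covered.

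Apply (2) and sum over the fixed coordinates. This shows that at most $\delta_a(D^a+D^b)$ tuples are live. Only live tuples contribute to the sum in the lemma, and (4) bounds each contribution. Since $\delta_aK_{a-1}^{2L}=\tau$, the lemma follows. $\square$

*Proof of Theorem 2.* We consider the two possibilities for the formula.

Case 1. The formula is satisfiable. Fix a satisfying labeling of every system, and let $S$ consist of the retailers that agree with these labelings. For each tuple, order one unit at the warehouse that agrees with them. In scenario $a$, ship every unit to its matched retailer of level $a$. Each member of $S$ of that level receives exactly $\Delta_a$ units. Only the ordering cost is paid, so $C(S)=c\,\mathbb ED_S$.

Case 2. The formula is unsatisfiable. For a fixed $w$, the two largest numbers among $f_1(w),\dots,f_L(w)$ sum to at most $2y_w$. Each other number is the minimum of the triple that it forms with those two. Every level lies in at most $L^2$ triples, so Lemma 4 gives
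$$\sum_a\sum_wf_a(w)\le2Y+L^2\tau\sum_aD^a=2Y+\varepsilon\sum_aD^a.$$
By (3), the cost of the policy is at least
$$(c-2p/L)Y+(1-\varepsilon)p\,\mathbb ED_S\ge(1-\varepsilon)p\,\mathbb ED_S.$$

For the last assertion it suffices to consider rational $\gamma$. Take $\varepsilon=1-\gamma c/p$ and apply Lemma 2 with $\theta=\gamma c$. $\square$

## 4 The Newsvendor Game

For a nonnegative random variable $X$ on $\Omega$, define
$$\Phi(X)=\min_{y\ge0}\big\{y+k\,\mathbb E(X-y)^+\big\}.$$
This is the conditional value-at-risk [19]. It is monotone, subadditive and positively homogeneous, and
$$\mathbb EX\le\Phi(X)\le\min\{k\,\mathbb EX,\ \max_\omega X(\omega)\}.\tag{5}$$
Since $(y-D)^+=y-D+(D-y)^+$, the newsvendor cost satisfies
$$C(S)=(c+h)\Phi(D_S)-h\,\mathbb ED_S,\qquad c\,\Phi(D_S)\le C(S)\le(c+h)\Phi(D_S).\tag{6}$$

The duality approach of [7] offers a natural certificate of stability. If $-h\le\pi(\omega)\le p$, $\mathbb E\pi\le c$, and $l_j\le\gamma\,\mathbb E[\pi d_j]$ for all $j$ with $\gamma>0$, then $\rho(l)\le\gamma$. Such certificates cannot improve on Lemma 1.

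**Example 1.** Take $n$ equally likely scenarios. Retailer $j$ has demand $2^j$ in scenario $j$ and zero otherwise. Let $m=\lfloor n/k\rfloor$, and let $S'$ consist of the $m$ largest members of $S$, or all of $S$ if it has fewer. For every $y\ge0$,
$$y+k\,\mathbb E(D_S-y)^+\ge y+\frac kn\sum_{j\in S'}(2^j-y)\ge k(1-2^{1-m})\,\mathbb ED_S.$$
Fix a rational $\theta\in[c,p)$. For large $n$, (6) gives $C(S)\ge\theta\,\mathbb ED_S$ for all $S$. Lemma 2 then yields a core allocation with $l_j=\theta\,\mathbb Ed_j$ for $j=1,\dots,n$. A dual certificate for it needs $\gamma\pi\ge\theta$ in every scenario, and hence $\gamma\ge\theta/c$.

### 4.1 An approximation algorithm

In this subsection, ordering $y>0$ units may cost $\min_i(F_i+c_iy)$, where the pieces are listed in the input and $F_i\ge0$. Ordering nothing is free. We assume $c:=\min_ic_i\in(0,p)$ and define $\eta$ and $k$ from this $c$. Put
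$$M=\max\big\{1,\ \lceil\log_2\min\{k,|\Omega|\}\rceil\big\}.$$

**Theorem 3.** *For the newsvendor game with such an ordering cost, there is a deterministic polynomial-time algorithm with factor $\eta(\ln M+5)$.*

The main step is the following lemma.

**Lemma 5.** *Let $F\ge0$ and $J(S)=F+\Phi(D_S)$, and suppose $l$ has a positive entry. Let $r^*=\max_{S\ne\emptyset}l(S)/J(S)$. A coalition with $l(S)/J(S)\ge r^*/(\ln M+5)$ can be found deterministically in polynomial time.*

*Proof.* Since $J$ is monotone, we may delete the retailers with $l_j\le0$. Let $S^*$ attain $r^*$. By monotonicity and subadditivity, one of the numbers $T=2^iJ(\{j\})$, with $j\in N$ and $0\le i\le\lceil\log_2|N|\rceil$, satisfies
$$J(S^*)\le T\le2J(S^*).$$
We try all these numbers and return the best coalition found. Let $r$ be its ratio. It suffices to analyze a correct $T$.

*The relaxation.* Put $d'_j=\min\{d_j,T\}$ and $d''_j=d_j-d'_j$. Solve
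$$\max\ l\cdot x\qquad\text{s.t.}\quad F+\Phi(d'\cdot x)+k\,\mathbb E[d''\cdot x]\le T,\quad0\le x_j\le2.\tag{7}$$
With a variable for $y$ and one auxiliary variable per scenario, this is a linear program.

Let $y^*$ attain $\Phi(D_{S^*})$. Since $y^*\le T$, in every scenario
$$(D_{S^*}-y^*)^+=\Big(\sum_{j\in S^*}d'_j-y^*\Big)^++\sum_{j\in S^*}d''_j.$$
It follows that $(T/J(S^*))\mathbf 1_{S^*}$ is feasible in (7). An optimal solution $x$ therefore has $l\cdot x\ge r^*T$.

*Level sets.* We examine the nonempty sets $S_\xi=\{j:x_j>\xi\}$, of which there are at most $|N|$. We have $D_{S_\xi}\le d\cdot x/\xi$. Subadditivity, (5) and (7) give $F+\Phi(d\cdot x)\le T$. Thus
$$l(S_\xi)\le rT\max\{1,1/\xi\}\qquad(\xi>0).\tag{8}$$

*Independent rounding.* Let $\tilde S$ contain each $j$ independently with probability $P_j=\min\{1,Mx_j\}$. Write $\tilde{\mathbb E}$ for expectation over $\tilde S$. For each scenario define
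$$Z(\omega)=\frac{\prod_{j\in\tilde S}(1+d'_j(\omega)/T)}{\prod_{j}(1+P_jd'_j(\omega)/T)},$$
so that $\tilde{\mathbb E}Z(\omega)=1$.

Let $X=\sum_{j\in\tilde S}d'_j/T$. The numerator of $Z$ is at least $2^X$, because $1+u\ge2^u$ on $[0,1]$. The denominator is at most $\exp(Md'\cdot x/T)\le2^{2Md'\cdot x/T}$. Since $u\le2^u$ for all real $u$, we get $X-2Md'\cdot x/T-M\le2^{-M}Z$. Hence
$$D_{\tilde S}\le2M\,d'\cdot x+MT+2^{-M}TZ+\sum_{j\in\tilde S}d''_j.$$

Let $\nu$ be the scenario distribution if $k\le|\Omega|$, and the uniform distribution on $\Omega$ otherwise. By (5), $2^{-M}\Phi(Z)\le\sum_\omega\nu(\omega)Z(\omega)$. Subadditivity now gives $J(\tilde S)\le\bar J(\tilde S)$, where
$$\bar J(\tilde S)=F+2M\Phi(d'\cdot x)+MT+T\sum_\omega\nu(\omega)Z(\omega)+k\sum_{j\in\tilde S}\mathbb Ed''_j.$$
By (7), $\tilde{\mathbb E}\bar J(\tilde S)\le2MT+MT+T\le4MT$.

Put $r_0=\tilde{\mathbb E}\,l(\tilde S)/(4MT)>0$. The variable $l(\tilde S)-r_0\bar J(\tilde S)$ has nonnegative mean. Its conditional means are sums of explicit rational products and can be computed in polynomial time. Deciding the retailers one at a time, without decreasing the conditional mean, gives a nonempty coalition with ratio at least $r_0$. Therefore
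$$\tilde{\mathbb E}\,l(\tilde S)\le4MrT.\tag{9}$$

*Combining the roundings.* Since $x_j=P_j/M+(x_j-1/M)^+$, (8) and (9) give
$$r^*T\le l\cdot x=\frac{\tilde{\mathbb E}\,l(\tilde S)}M+\int_{1/M}^2l(S_\xi)\,d\xi\le rT(4+\ln M+1).\qquad\square$$

*Proof of Theorem 3.* For each piece with $c_i<p$, let $C_i$ and $\Phi_i$ be the functions in (6) for the linear ordering cost $c_i$. Then $C(S)$ is the minimum of $p\,\mathbb ED_S$ and the terms $F_i+C_i(S)$. It suffices to approximate the best ratio for each term and return the best coalition found.

For $p\,\mathbb ED_S$, a single retailer is optimal. For each other term, (6) gives
$$c_i\big(F_i/c_i+\Phi_i(D_S)\big)\le F_i+C_i(S)\le\eta c_i\big(F_i/c_i+\Phi_i(D_S)\big).$$
Apply Lemma 5, noting that $(p+h)/(c_i+h)\le k$. $\square$

### 4.2 A matching lower bound

**Theorem 4.** *Fix $c>0$ and $h\ge0$. For every sufficiently large fixed $p$, TMOC($\gamma$) is NP-hard for the newsvendor game with linear ordering cost and*
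$$\gamma=\eta(\ln\ln k-5\ln\ln\ln k).$$

Put $\Lambda=\ln k$ and $\lambda=\ln\Lambda$. Take a Label Cover instance from Theorem 1 with $\sigma=\Lambda^{-8}$, and define
$$\varepsilon=\frac1{4\eta\lambda},\qquad t=\big\lceil14\varepsilon^{-2}\ln(4\Lambda^{8\kappa})\big\rceil,\qquad Q=\Big\lfloor\frac\Lambda{4t\lambda}\Big\rfloor,\qquad H=\sum_{q=1}^Q\frac1q.$$
Here $t=\Theta(\lambda^3)$, with constants depending on $\eta$. For large $k$,
$$\lambda-4\ln\lambda-O(1)\le H\le\lambda\le t.\tag{10}$$

The retailers form $Q$ *blocks*. Block $q$ has a retailer $(q,v,z)$ for each $v\in V$ and each function $z:B\to\{1,\dots,q\}$.

A *$q$-trial* first chooses $u\in U$ uniformly. It then makes $tq$ independent *draws*. Each draw consists of a uniform edge $e=(u,v)$ at $u$ and an independent uniform function $z$, and it *selects* the retailer $(q,v,z)$. For a label $\alpha\in A$, let $X_\alpha$ count the draws with $z(g_e(\alpha))=1$. The trial is *balanced* if $|X_\alpha-t|\le\varepsilon t$ for all $\alpha\in A$.

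If $X$ is a sum of independent Bernoulli variables with $|\mathbb EX-t|\le\varepsilon t/2$, Bernstein's inequality gives
$$\Pr(|X-t|>\varepsilon t)\le2\exp\Big(-\frac{(\varepsilon t/2)^2}{3t+t/3}\Big)\le2e^{-\varepsilon^2t/14}\le\frac1{2|A|}.\tag{11}$$
Each $X_\alpha$ has mean $t$, so a trial is balanced with probability at least $1/2$.

To generate a scenario, choose $q$ with probability $1/(qH)$, and then choose a $q$-trial conditioned on being balanced. The demand of a retailer is the number of draws that select it. For fixed $k$, the game can be written down in polynomial time. Retailers that are never selected are omitted from the final game, but we count them in the block sizes below.

Given a coalition $S$, call block $q$ *heavy* if $S$ contains at least a fraction $\Lambda^{-2}$ of it. The next lemma is proved in the Appendix.

**Lemma 6.** *If the Label Cover value is at most $\sigma$ and block $q$ is heavy, then $\Pr(D_S\ge tq)\ge1/k$.*

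**Lemma 7.** *If the Label Cover value is at most $\sigma$, then $\Phi(D_S)\ge(H-1)\,\mathbb ED_S$ for every $S$.*

*Proof.* Suppose first that $\Pr(D_S>0)<1/k$. For all $y\ge0$,
$$y+k\,\mathbb E(D_S-y)^+\ge y+k\,\mathbb ED_S-ky\Pr(D_S>0)\ge k\,\mathbb ED_S.$$
Since $k\ge H$, the claim follows.

Otherwise $\Pr(D_S\ge1)\ge1/k$, because demands are integers. By the definition of $\Phi$, the inequality $\Pr(D_S\ge\xi)\ge1/k$ implies $\Phi(D_S)\ge\xi$. Let $q^*$ be the largest heavy block, with $q^*=0$ if there is none. Lemma 6 gives
$$\Phi(D_S)\ge\max\{1,tq^*\}.$$

Each block $q\le q^*$ contributes at most $tq/(qH)=t/H$ to $\mathbb ED_S$. For $q>q^*$, conditioning on balance at most doubles the expected number of draws that select members of $S$. Thus $\mathbb E[D_S\mid q]\le2tQ\Lambda^{-2}\le1/H$, and
$$\mathbb ED_S\le\frac{tq^*+1}H.$$
Since $t\ge H$, we have $tq^*+1\le(1+1/H)\max\{1,tq^*\}$. The claim follows from $(1+1/H)/H\le1/(H-1)$. $\square$

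*Proof of Theorem 4.* There are again two cases.

Case 1. The Label Cover value is $1$. Let $(\alpha_u),(\beta_v)$ be a satisfying labeling, and let $S=\{(q,v,z):z(\beta_v)=1\}$. In a trial at $u$, we have $D_S=X_{\alpha_u}$. Hence $|D_S-t|\le\varepsilon t$ in every scenario, and in particular $t\le2\,\mathbb ED_S$. Ordering $(1+\varepsilon)t$ units gives
$$C(S)\le c\,\mathbb ED_S+2\varepsilon t(c+h)\le c(1+4\eta\varepsilon)\,\mathbb ED_S\le c(1+1/H)\,\mathbb ED_S.$$

Case 2. The value is at most $\sigma$. By (6) and Lemma 7, every coalition has
$$C(S)\ge(c+h)(H-2)\,\mathbb ED_S.$$

Apply Lemma 2 with $\theta=(c+h)(H-2)$. The enlarged game is again a newsvendor game. In Case 2 the allocation is in the core. In Case 1, (10) gives, for large $k$,
$$\rho(l)\ge\frac{\eta(H-2)}{1+1/H}\ge\eta(H-3)\ge\eta(\lambda-5\ln\lambda).\qquad\square$$

## 5 Concluding Remarks

Duality makes it easy to find a core allocation both in the newsvendor game and in games with many warehouses and linear costs. Evaluating a proposed allocation separates the two models. For $h=0$, and unless P = NP, the best factor is exactly $p/c$ with many warehouses. In the newsvendor game it is asymptotic to $\ln\ln(p/c)$ as $p/c$ grows.

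Three questions remain. Theorem 4 is asymptotic, so the exact newsvendor threshold at a given moderate service level is open. Theorem 2 uses transportation costs that need not satisfy the triangle inequality, and metric networks may admit better factors. Finally, both reductions rely on correlated demands and do not cover independent retailers.

## Appendix: Proofs

### Proof of Lemma 3

Put $\zeta=\delta/2$, and take an instance from Theorem 1 with $\sigma=\zeta^4$. We use the standard fact [1] that, for fixed $\zeta>0$, one can construct in polynomial time, on any given number of vertices, a regular multigraph of constant degree whose nontrivial normalized eigenvalues have absolute value at most $\zeta$. Let $\mathcal X$ be such a graph on $V$.

Define a new system on $U\cup V$. A new edge from $u$ to $v$ consists of an old edge $e=(u,v')$ followed by a step of $\mathcal X$ from $v'$ to $v$. Labels on $U$ are unchanged. A label of $v$ is a table that assigns an old label to each neighbor of $v$ in $\mathcal X$. The new edge accepts a label $\alpha$ of $u$ and a table of $v$ if the table assigns $g_e(\alpha)$ to $v'$.

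This system is biregular, and its degrees and label set sizes are bounded by a constant $K(\delta)$. It has value $1$ if the old instance does.

Now suppose the old value is at most $\zeta^4$. Given a new labeling, label each $v'$ by consulting the table at a random neighbor in $\mathcal X$. The expected fraction of old edges satisfied equals the fraction of new edges satisfied. The new value is therefore at most $\zeta^4$.

The averaging operator of the new graph is the composition of those of the old graph and of $\mathcal X$. Its norm on mean-zero functions is at most $\zeta$. Hence, for subsets of $U$ and $V$ with densities $\nu_1$ and $\nu_2$, the fraction of new edges joining them is at most
$$\nu_1\nu_2+\zeta\sqrt{\nu_1\nu_2}.\tag{12}$$

Fix lists, and let $m$ be the average of $|\mathcal L(u)|+|\mathcal L(v)|$ over the new edges. By Markov's inequality, at most a fraction $\zeta m$ of the edges have an endpoint whose list is longer than $1/\zeta$. Let $\phi$ be the fraction of edges that are covered and have no such endpoint. We show that $\phi\le\zeta m$.

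Case 1. $m\ge\zeta$. Choosing a uniform label from each nonempty list satisfies an expected fraction at least $\zeta^2\phi$ of the edges. Thus $\phi\le\zeta^2\le\zeta m$.

Case 2. $m<\zeta$. The vertices with nonempty lists have densities satisfying $\nu_1+\nu_2\le m$. By (12), $\phi\le m^2/4+\zeta m/2\le\zeta m$.

The covered edges therefore form a fraction at most $2\zeta m=\delta m$, which is (2). $\square$

### Proof of Lemma 6

Let $\mu\ge\Lambda^{-2}$ be the fraction of block $q$ that lies in $S$. Let $\mu_u$ be the probability that one draw at $u$ selects a member of $S$. By biregularity, $\mathbb E_u\mu_u=\mu$.

For $v\in V$ and $\beta\in B$, define
$$\varphi_v(\beta)=\mathbb E_z\Big[\mathbf 1\{(q,v,z)\in S\}\Big(\mathbf 1\{z(\beta)=1\}-\frac1q\Big)\Big].$$
The functions $\mathbf 1\{z(\beta)=1\}-1/q$ are pairwise orthogonal and have norm at most one. Bessel's inequality gives $\sum_\beta\varphi_v(\beta)^2\le1$.

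Next define
$$\psi_u=\max_{\alpha\in A}\big|\mathbb E_{e=(u,v)}\,\varphi_v(g_e(\alpha))\big|,$$
where $e$ is a uniform edge at $u$. Label $u$ by a maximizer $\alpha_u$. Label $v$ at random, using each $\beta$ with probability at least $\varphi_v(\beta)^2$. The expected fraction of satisfied edges is at most $\sigma$. By Jensen's inequality,
$$(\mathbb E_u\psi_u)^2\le\mathbb E_u\mathbb E_{e=(u,v)}\,\varphi_v(g_e(\alpha_u))^2\le\sigma.$$

Call $u$ *good* if $\mu_u\ge\mu/2$ and $\mu_u\ge2q\psi_u/\varepsilon$. Then
$$\mu\le\Pr(u\text{ is good})+\frac\mu2+\frac{2q\sqrt\sigma}\varepsilon.$$
The last term is at most $8\eta\lambda\Lambda^{-3}$, which is at most $\mu/4$ for large $k$. Thus $u$ is good with probability at least $\mu/4$.

Consider an unconditioned trial at a good $u$. With probability $\mu_u^{tq}\ge(\mu/2)^{tq}$, all its draws select members of $S$. Given this event, the draws are still independent. For each $\alpha$, a draw then has $z(g_e(\alpha))=1$ with probability
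$$\frac1q+\frac{\mathbb E_{e=(u,v)}\,\varphi_v(g_e(\alpha))}{\mu_u},$$
which is within $\varepsilon/(2q)$ of $1/q$. By (11) and a union bound over $\alpha$, the trial is balanced with conditional probability at least $1/2$.

Conditioning on balance can only increase the probability of a set of balanced trials. Therefore
$$\Pr(D_S\ge tq)\ge\frac1{qH}\cdot\frac\mu8\cdot\Big(\frac\mu2\Big)^{tq}.$$
We have $qH\le\Lambda$, $\mu\ge\Lambda^{-2}$ and $tq\le\Lambda/(4\lambda)$. The negative logarithm of the right side is thus at most
$$\lambda+(2\lambda+3)+\frac{\Lambda(2\lambda+1)}{4\lambda},$$
which is at most $\Lambda=\ln k$ for large $k$. $\square$
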